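# Short Proofs for Meritocratically Fair Cross-Population Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kearns, Roth and Wu (2017) showed that when candidates from incomparable populations are judged by unknown within-population CDF values, approximate meritocratic fairness is compatible with vanishing regret, while exact fairness forces constant regret. We give short, self-contained proofs of both halves of this result. Fairness of their algorithm follows from one application of Markov's inequality on the square-root scale and one change of variables. For the lower bound, two fixed perturbations of the uniform distribution replace a Bayesian analysis of Gaussians. The simpler arguments also give a smaller fairness parameter for the same algorithm, and a lower bound that needs only $\omega(\log^2 m)$ selections from pools of size $m$, rather than $m^{1/2+\alpha}$.

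## 1 Introduction

Suppose a committee must divide ten fellowships among chemists and historians. It can rank the applicants within each field, and it would like to reward those who stand highest in their field as a whole. But it sees only this year's applicants, so it cannot be sure whether the third chemist stands higher than the second historian. Can it promise that a weaker applicant never gets better odds than a stronger one, and still choose well?

The main result of Kearns, Roth and Wu (2017), henceforth KRW, answers this question in two parts. If the promise may be off by a factor $e^\varepsilon$, their algorithm FairTop keeps it with vanishing regret (their Theorems 3.6 and 3.7). If the promise must be exact, every algorithm has constant regret (their Theorem 5.1). We reprove both parts without using any of their lemmas.

### 1.1 Our Results

We analyze FairTop unchanged, for any number of populations of any sizes. Our lower bound, like KRW's, covers algorithms that use the raw observations. Table 1 compares the proofs.

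| Step | KRW | This paper |
|---|---|---|
| Empirical ranks are accurate | Chernoff bounds on a grid, interpolation, solving a quadratic, normalizing by interval widths (Lemmas 3.1, C.1, C.2, 3.2, 3.5) | One calculation for both tails (Lemma 3.1) |
| Close scores get close odds | A ratio of double integrals (Lemma 3.4) | Exchanging two noise values (Lemma 3.2) |
| Exact fairness forces ties | Gaussian priors, posterior resampling and anti-concentration, intervals centered at a random posterior mean (Lemmas 5.2–5.4, E.1, E.3) | Three fixed instances and a fixed grid (Lemma 4.2) |

*Table 1: The steps that are simplified. KRW's numbering is that of the full version of their paper.*

The conclusions also improve. FairTop turns out to be fair with parameter $2\varepsilon/(9\sqrt{\ln(2n/\delta)})$ in place of $\varepsilon$. The lower bound holds for every $\delta<1/2$ and $k=\omega(\log^2 m)$, in place of $\delta<0.0002$ and $k=\Omega(m^{1/2+\alpha})$.

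Two qualifications that are implicit in KRW's statements are explicit in ours. The regret bound has an additive $1/m$, which also appears in their proof and matters only for large $\varepsilon$. The constant lower bound needs $k/n$ bounded away from $1$. We explain below why each statement needs such a qualification. We do not treat KRW's ex-post and sequential variants of FairTop.

### 1.2 Related Work

The model, the algorithm and the theorems are due to KRW, and theirs are the only earlier proofs we know. Their fairness notion builds on Dwork et al. (2012) and Joseph et al. (2016). Grazzi et al. (2022) later studied within-group CDF values in a bandit setting. We retain two parts of KRW's reasoning: the order-statistic comparison in the regret bound, and the chaining of forced ties, which goes back to Joseph et al. (2016).

Our tools are classical. Lemma 3.1 is an order-statistic form of the square-root binomial inequality of Okamoto (1959), and we prove it in full. Shifting Laplace noise is the standard way to analyze noisy selection in differential privacy (Dwork and Roth, 2014; Dwork, Su and Zhang, 2015). Transferring events between nearly indistinguishable instances is Le Cam's method (see Tsybakov, 2009, Chapter 2). Our contribution is to use these tools to remove most of the original argument.

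## 2 Model and Preliminaries

Each population $j\in[d]$ contributes $m_j$ observations from an unknown distribution with continuous CDF $\mathcal F_j$. All observations are independent, and $X$ denotes the whole collection. Put $n=\sum_j m_j$ and $m=\min_j m_j$.

We name candidates by rank: $a=(i,j)$ is the candidate with the $i$-th largest observation $x_a$ in population $j$. Her true and empirical *complementary CDF (CCDF) values* are
$$p_a=1-\mathcal F_j(x_a),\qquad \hat p_a=i/m_j .$$
Smaller values are better. Before sorting, the $n$ true CCDF values are independent and uniform on $[0,1]$. Thus $p_a$ is the $i$-th smallest of $m_j$ uniform variables. We use the elementary fact that the $i$-th smallest of $M$ independent uniform variables has mean $i/(M+1)$ and variance at most $1/M$.

An algorithm $\pi$ sees $X$ and selects $k$ candidates, choosing $a$ with probability $\pi_a=\pi_a(X)$. Its *loss* and *regret* are
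$$\mathcal L=\frac1k\sum_a\pi_a p_a,\qquad \mathcal R(\pi)=\mathbb E_X[\mathcal L]-\frac{k}{2n}.$$

### 2.1 Fairness Formulation

We state KRW's ex-interim definitions in contrapositive form.

**Definition 2.1.** An algorithm is *$(\varepsilon,\delta)$-approximately fair* if, for every instance $(\mathcal F_1,\dots,\mathcal F_d)$, with probability at least $1-\delta$ over $X$,
$$p_a\le p_{a'}\ \Longrightarrow\ \pi_{a'}\le e^{\varepsilon}\pi_a\qquad\text{for all candidates }a,a'. \tag{1}$$
It is *$\delta$-exactly fair* if this holds with $\varepsilon=0$.

### 2.2 Oblivious Algorithms

An *oblivious* algorithm looks only at ranks. Once its internal randomness is fixed, it selects a fixed set of pairs $(i,j)$. Since $\mathbb E[p_a]=i/(m_j+1)\le\hat p_a$, the expected loss of that set is at most its average empirical CCDF value.

## 3 An Approximately Fair Algorithm

Fix $\varepsilon>0$ and $\delta\in(0,1)$, and let $L=\ln(2n/\delta)$. Write $\mathrm{Lap}(b)$ for the distribution with density $e^{-|x|/b}/(2b)$. KRW give candidate $a$ the score $\hat p_a/(9L\sqrt{\hat p_a/m})$, add $\mathrm{Lap}(2/\varepsilon)$ noise, and select the $k$ lowest results. Multiplying every noisy score by $9L/\sqrt m$ does not affect the selection, so their algorithm is the following.

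> **Algorithm 1: FairTop.** Set $b=18L/(\varepsilon\sqrt m)$. Draw independent $\nu_a\sim\mathrm{Lap}(b)$. Select the $k$ candidates with the smallest values of $\sqrt{\hat p_a}+\nu_a$.

We first show that $\sqrt{\hat p_a}$ is close to $\sqrt{p_a}$, then show that the noise hides small score differences, and finally combine the two facts.

### 3.1 Confidence Intervals for Square Roots of CCDF Values

On the square-root scale, one interval width serves every candidate.

**Lemma 3.1.** *For every candidate $a$ and every $t>0$,*
$$\Pr\big[\,|\sqrt{p_a}-\sqrt{\hat p_a}|>t\,\big]\le 2e^{-mt^2}.$$

*Proof.* Let $a=(i,j)$, $M=m_j$ and $v=\sqrt{i/M}$. Take $u=v-t$ for the lower tail and $u=v+t$ for the upper tail. We may assume $0<u<1$, since otherwise that tail is empty. Put $z=v/u$, and let $K\sim\mathrm{Bin}(M,u^2)$ count the CCDF values in population $j$ that are at most $u^2$.

In the lower tail, $K\ge i$ and $z>1$. In the upper tail, $K<i$ and $z<1$. Either way $z^{K-i}\ge1$. By Markov's inequality and $x\le e^{x-1}$, each tail has probability at most
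$$\big(1+u^2(z-1)\big)^M(1/z)^{i}\le\exp\big(Mu^2(z-1)+Mv^2(1/z-1)\big)=e^{-M(u-v)^2}\le e^{-mt^2}.\qquad\square$$

### 3.2 The NoisyTop Subroutine

Given fixed scores $y_a$, NoisyTop adds independent noise $\nu_a\sim\mathrm{Lap}(b)$ and selects the $k$ smallest sums. Ties have probability zero. Let $P_a$ be the probability that $a$ is selected.

**Lemma 3.2.** *If $\Delta\ge0$ and $y_a\le y_{a'}+\Delta$, then $P_{a'}\le e^{2\Delta/b}P_a$.*

*Proof.* Assume $a\ne a'$. Transform the noise by
$$(\nu_a,\nu_{a'})\mapsto(\nu_{a'}-\Delta,\ \nu_a+\Delta),$$
leaving the other coordinates alone. The new noisy score of $a$ is at most the old one of $a'$, and the new noisy score of $a'$ is at least the old one of $a$. So if $a'$ was selected before, $a$ is selected afterwards. The map is a volume-preserving bijection. It increases $\|\nu\|_1$ by at most $2\Delta$, so it multiplies the noise density by at least $e^{-2\Delta/b}$. Hence $P_a\ge e^{-2\Delta/b}P_{a'}$. $\square$

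### 3.3 Wrapping Up

**Theorem 3.3.** *FairTop is $(\varepsilon',\delta)$-approximately fair for $\varepsilon'=2\varepsilon/(9\sqrt L)$. In particular, it is $(\varepsilon,\delta)$-approximately fair.*

*Proof.* Let $t=\sqrt{L/m}$. By Lemma 3.1 and a union bound, with probability at least $1-\delta$ every candidate has $|\sqrt{p_a}-\sqrt{\hat p_a}|\le t$. Then $p_a\le p_{a'}$ implies $\sqrt{\hat p_a}\le\sqrt{\hat p_{a'}}+2t$, and Lemma 3.2 gives $\pi_{a'}\le e^{4t/b}\pi_a=e^{\varepsilon'}\pi_a$. Finally, $\varepsilon'<\varepsilon$ because $L>\ln2$. $\square$

**Theorem 3.4.** *Fix $\beta\in(0,1)$ and let*
$$w=2b\ln(n/\beta)=\frac{36\ln(2n/\delta)\ln(n/\beta)}{\varepsilon\sqrt m}.$$
*With probability at least $1-\beta$ over the noise, the selection made by FairTop has regret at most*
$$\frac1m+2w\sqrt{\frac kn+\frac1m}+w^2. \tag{2}$$

*Proof.* Since $\Pr[|\nu_a|>w/2]=\beta/n$, with probability at least $1-\beta$ all noise values lie in $[-w/2,w/2]$. Fix such noise.

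For $r\le k$ let $q_r=(r-1)/n+1/m$. At least $r$ candidates have $\hat p_a\le q_r$. This is clear if $q_r\ge1$, and otherwise their number is $\sum_j\lfloor q_rm_j\rfloor>q_rn-d\ge r-1$, because $d\le n/m$.

The $r$-th smallest noisy score is therefore at most $\sqrt{q_r}+w/2$, and its owner has $\hat p_a\le(\sqrt{q_r}+w)^2$. Averaging over $r\le k$ bounds the average empirical CCDF value of the selected set by $k/(2n)$ plus (2). By Section 2.2, this also bounds its expected loss. $\square$

The last two terms of (2) give the bound stated by KRW,
$$\left(\frac1\varepsilon\sqrt{\Big(\frac kn+\frac1m\Big)\frac1m}+\frac1{m\varepsilon^2}\right)\mathrm{polylog}(n,1/\beta,1/\delta).$$
This expression absorbs the term $1/m$ whenever $\varepsilon=O(\sqrt{1+km/n})$, and in particular when $\varepsilon=O(1)$. For unrestricted $\varepsilon$ some additive term is necessary, since even the true best $k$ candidates have regret $\frac{k+1}{2(n+1)}-\frac k{2n}>0$ when $k<n$. For $m=\Theta(n)$ and $\varepsilon=\Theta(1)$, the regret is $\tilde O(\sqrt k/n)$.

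**Remark 3.5.** Other readings of the guarantee follow at once. Averaging over the noise adds at most $\beta$ to (2), because the loss is at most $1$. To bound the realized loss, apply Lemma 3.1 with $t=\sqrt{\ln(2n/\beta)/m}$. With probability at least $1-2\beta$ over both the data and the noise, the $r$-th selected candidate has $p_a\le(\sqrt{q_r}+w+t)^2$ for every $r\le k$. So (2) holds with $w+t$ in place of $w$.

## 4 Lower Bound for Exact Fairness

Consider two populations of size $m$, so that $n=2m$. Asymptotic notation refers to $m\to\infty$.

**Theorem 4.1.** *Fix $\delta<1/2$, and let $k\le n$ satisfy $k/\ln^2m\to\infty$. When both populations are uniform on $[0,1]$, every $\delta$-exactly fair algorithm has*
$$\mathcal R(\pi)\ge(1-2\delta)\left(\frac12-\frac k{2n}\right)-o(1).$$
*In particular, its regret is $\Omega(1)$ whenever $k/n$ is bounded away from $1$.*

The last condition cannot be dropped: the uniform lottery is exactly fair and has regret $\frac12-\frac k{2n}$.

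The idea is that the algorithm cannot rule out a slight advantage for either population. Being fair under both possibilities forces it to give nearby candidates equal odds. Set
$$\tau=\frac{\sqrt k\,\ln m}{m},\qquad I=[\tau,1-\tau],\qquad B=\Big\lfloor\frac m{2\ln m}\Big\rfloor,\qquad h=\frac2B .$$
For large $m$ we have $h<\tau<1/4$. Both $mh^2/\tau$ and $m\tau/k$ are $O(\ln m/\sqrt k)=o(1)$.

**Lemma 4.2.** *In the setting of Theorem 4.1, with probability at least $1-2\delta-o(1)$, all candidates with observations in $I$ have the same selection probability.*

*Proof.* Let $U$ be the uniform CDF on $[0,1]$. Let $G$ be the CDF whose density $g$ is $1+h/\tau$ on $[0,\tau)$, $1$ on $I$, and $1-h/\tau$ on $(1-\tau,1]$. Then $G(x)=x+h$ on $I$, and $\int g^2=1+2h^2/\tau$.

The likelihood ratio $\Lambda$ of the instance $(G,U)$ to the instance $(U,U)$ is the product of $g$ over the first population's observations. The probabilities of any event under these two instances differ by at most
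$$\mathbb E|\Lambda-1|\le\sqrt{\mathbb E\Lambda^2-1}=\sqrt{(1+2h^2/\tau)^m-1}=o(1),$$
where expectations are under $(U,U)$. The same bound holds for $(U,G)$.

Let $A_1$ be the set of inputs $X$ on which $\pi(X)$ satisfies (1) with $\varepsilon=0$ when CCDF values are computed from $(G,U)$. Define $A_2$ likewise from $(U,G)$. Each set has probability at least $1-\delta$ under its own instance. So under $(U,U)$, the event $A_1\cap A_2$ has probability at least $1-2\delta-o(1)$.

On this event, take $a$ in the first population and $a'$ in the second, with $x_a,x_{a'}\in I$ and $|x_a-x_{a'}|\le h$. Since $G(x_a)\ge U(x_{a'})$, membership in $A_1$ gives $\pi_a\ge\pi_{a'}$. Since $G(x_{a'})\ge U(x_a)$, membership in $A_2$ gives the reverse. Thus $\pi_a=\pi_{a'}$.

Now cut $I$ into $B$ equal cells. Their length lies between $(\ln m)/m$ and $h/2$. Every cell contains a member of each population, except with probability at most
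$$2B\Big(1-\frac{\ln m}{m}\Big)^m\le\frac{2B}m\le\frac1{\ln m}.$$
Members of different populations in the same cell or in adjacent cells are within distance $h$, so they have equal selection probabilities. These equalities connect all the candidates in $I$. $\square$

*Proof of Theorem 4.1.* Let $E$ be the event of Lemma 4.2, and let $N$ count the observations outside $I$. Then $\mathbb E N=4m\tau=o(k)$. Let $\bar p$ be the average of all $n$ true CCDF values, and let $\mathcal L^*$ be the average of the $k$ smallest. We always have $\mathcal L\ge\mathcal L^*$.

On $E$, let $q\le1$ be the common selection probability in $I$. Then $k\le qn+N$, so
$$k\mathcal L\ge q(n\bar p-N)\ge(k-N)\bar p-N\ge k\bar p-2N.$$
Hence, whether or not $E$ occurs,
$$\mathcal L-\frac k{2n}\ \ge\ \mathbf 1_E\Big(\frac12-\frac k{2n}\Big)-\frac{2N}k-\Big|\bar p-\frac12\Big|-\Big|\mathcal L^*-\frac k{2n}\Big| .$$
The $r$-th smallest CCDF value has mean $r/(n+1)$ and variance at most $1/n$. Averaging over $r\le n$ and over $r\le k$ shows that both absolute values have expectation $O(n^{-1/2})$. Taking expectations and applying Lemma 4.2 proves the theorem. $\square$

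The proof uses only $\sum_a\pi_a\ge k$, so it covers algorithms that select at least $k$ candidates. It also applies to an algorithm that is told in advance that the instance is one of $(U,U)$, $(G,U)$ and $(U,G)$.

**Remark 4.3.** KRW's hard instances are unit-variance Gaussians. The same proof covers that family in their range $k=\Omega(m^{1/2+\alpha})$, where $0<\alpha\le1/2$. Replace $U$ and $G$ by $\mathcal N(0,1)$ and $\mathcal N(-h,1)$ with $h=m^{-1/2-\alpha/4}$, so that $G(x)=U(x+h)$. Take $I=[-R,R]$ with $R=\sqrt{(1-\alpha)\ln m}$, cut into equal cells of length between $h/4$ and $h/2$. The three estimates used above become:

- $\mathbb E\Lambda^2=e^{mh^2}=1+o(1)$.
- Each of the $O(m)$ cells has mass $\Omega(he^{-R^2/2})=\Omega(m^{-1+\alpha/4})$, so both populations meet every cell with probability $1-o(1)$.
- $\mathbb EN\le2ne^{-R^2/2}=O(m^{1/2+\alpha/2})=o(k)$.

The rest of the argument is unchanged.
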